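# A short proof of the uniform asymptotics of S- and MM-regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Omelka and Salibián-Barrera showed that S- and MM-regression estimators are consistent and asymptotically linear uniformly over contamination neighbourhoods. Their assumptions include a smooth bounded loss, a uniformly separated population minimum with a uniformly positive definite Hessian, bounded second moments of the covariates, and an equicontinuity condition. We give a short, self-contained proof under these assumptions, several of which we drop. Consistency follows from a deterministic stability property of the S-functional and one elementary probability bound. The linear expansion then needs only a first-order Taylor formula and Markov's inequality. The argument also covers any subfamily of the neighbourhood on which the squared covariates are uniformly integrable, with no equicontinuity condition.

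## 1 Introduction

Inference based on a robust estimator usually rests on a normal approximation. The distribution of contaminated data is unknown, so this approximation is most useful when its error is small simultaneously over a neighbourhood of the model.

Results of this kind go back to Hampel (1971). Davies (1998) constructed location and scale functionals that can be linearized locally uniformly. Over contamination neighbourhoods, Martin and Zamar (1993) obtained the uniform consistency of S-scales in the location model. Salibian-Barrera and Zamar (2004) added the uniform asymptotic normality of the associated location estimators.

Omelka and Salibián-Barrera (2006, 2010) treated the S-estimators of Rousseeuw and Yohai (1984) and the MM-estimators of Yohai (1987) in linear regression. We refer to their 2006 report as OS and keep its labels. Its main result, Theorem 3, is a uniform linear expansion of the S-estimators. The proof first establishes uniform convergence of the M-scale as a function of the regression parameter, and handles large parameters separately. It then approximates derivatives of the loss by step functions and applies empirical process inequalities to the resulting weighted classes. Fasano *et al.* (2012) studied the same estimators through continuity and differentiability of functionals, but at a fixed distribution.

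In this paper we prove the theorem of OS, and the consistency results on which it depends, by a more direct route.

- We never analyse the M-scale as a function of the parameter. Two chains of inequalities compare the S-scales of nearby distributions, and one more inequality handles both regression estimators.
- The assumptions of OS force the second derivative of the loss to be continuous and the squared covariates to be uniformly integrable. The linearization therefore needs a law of large numbers at only one parameter value, and no empirical process theory.
- In suitable coordinates the residuals are linear in the regression and scale parameters, and all the expansions come from one triangular system.

Several ingredients are borrowed. Lemma 1 is the symmetrization argument of Vapnik and Chervonenkis (1971), which we include in full. Studying regression functionals through their continuity in a metric of this type is the approach of Davies (1993). Property (2.2) below is standard; see Fasano *et al.* (2012, equation (2.11)). Linearizing estimating equations around a consistent root goes back to Cramér (1946) and is also the method of Fasano *et al.* (2012). From OS we take the use of the central model for uniform lower bounds, and the compactness step in Corollary 1(iii).

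Section 2 fixes the notation. Sections 3 and 4 state the consistency results, Section 5 the main theorem, and Section 6 its version for MM-estimators. Section 7 concludes, and the proofs are collected in Section 8.

## 2 Definitions

We observe i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(Y,X)\in\mathbb R^{p+1}$, with distribution $H$ and empirical distribution $H_n$. Under the central model $H_0$ we have $Y=\beta^\top X+U$, where $X\sim G_0$ and $U\sim F_0$ are independent. Given a nonempty set $\mathcal G$ of distributions on $\mathbb R^p$, let

$$\mathcal H_{\varepsilon_0}(\mathcal G)=\{(1-\varepsilon)H_0+\varepsilon H^*:\ 0\le\varepsilon\le\varepsilon_0,\ \text{the $X$-marginal of $H^*$ lies in }\mathcal G\}.$$

When $\mathcal G$ contains all distributions, this is the full neighbourhood $\mathcal H_{\varepsilon_0}$. Smaller sets $\mathcal G$ limit the leverage of the outliers, as in Section 4.1 of OS. Throughout, $\mathcal H$ is a nonempty subset of $\mathcal H_{\varepsilon_0}$, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix.

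For loss functions $\rho_0,\rho_1$ and a distribution $Q$, put

$$g_j(Q,\theta,s)=E_Q\,\rho_j\!\left(\frac{Y-\theta^\top X}{s}\right),\qquad \theta\in\mathbb R^p,\ s>0. \tag{2.1}$$

We assume:

**A.1** $\rho_0$ is even, continuous and nondecreasing on $[0,\infty)$, with $\rho_0(0)=0$ and $\sup\rho_0=1$.

**A.2** The constant $b$ satisfies $\varepsilon_0<b<1-\varepsilon_0$.

The M-scale $\sigma(Q,\theta)$ is the smallest root $s>0$ of $g_0(Q,\theta,s)=b$. The S-scale $\sigma(Q)$ is its minimum over $\theta$, and the S-regression functional $\tilde\theta(Q)$ is a minimizer. Since $g_0$ is nonincreasing in $s$, the pair $(\theta,s)=(\tilde\theta(Q),\sigma(Q))$ satisfies

$$g_0(Q,\theta,s)=b=\min_{\vartheta}g_0(Q,\vartheta,s). \tag{2.2}$$

We call any solution of (2.2) an *S-fit* of $Q$. The proofs apply to every S-fit, so the choice of root is immaterial. The MM-functional $\hat\theta(Q)$ is a global minimizer of $g_1(Q,\cdot,\sigma(Q))$.

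The estimators $\hat\sigma_n$, $\tilde\theta_n$ and $\hat\theta_n$ are measurable choices of these functionals at $Q=H_n$. They are given arbitrary values when they do not exist.

**Definition 1** A sequence $\hat\tau_n$ is *uniformly consistent* for $\tau(H)$ over $\mathcal H$ if, for every $\delta>0$,
$$\lim_{m\to\infty}\sup_{H\in\mathcal H}P_H\Big[\sup_{n\ge m}\|\hat\tau_n-\tau(H)\|>\delta\Big]=0.$$
We write $R_n=Uo_P(1)$ if $\sup_{H\in\mathcal H}P_H[\|R_n\|>\delta]\to0$ for every $\delta>0$.

## 3 Uniform consistency of the S-scale estimator

The following conditions concern only the central model.

**X.1** $P_{G_0}[\theta^\top X=0]=0$ for all $\theta\ne0$.

**B.1** The derivative $h(s,\theta)=\partial g_0(H_0,\theta,s)/\partial s$ exists and is continuous and negative.

**B.2** $(1-\varepsilon_0)P_{H_0}[Y\ne\theta^\top X]>b$ for all $\theta$.

**Theorem 1** *Under A.1–2, B.1–2 and X.1, $\hat\sigma_n$ is uniformly consistent for $\sigma(H)$ over the full neighbourhood $\mathcal H_{\varepsilon_0}$.*

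**Remark 1** Condition B.2 follows from A.2 when $F_0$ is continuous. It is also implicit in OS, whose equation (3.1) requires the M-scale to exist for every $\theta$ and every $H$ in the neighbourhood. Indeed, take $\varepsilon=\varepsilon_0$ and let $H^*$ be carried by the hyperplane $y=\theta^\top x$. By B.1, the root $s$ satisfies
$$b=(1-\varepsilon_0)g_0(H_0,\theta,s)<(1-\varepsilon_0)g_0(H_0,\theta,s/2)\le(1-\varepsilon_0)P_{H_0}[Y\ne\theta^\top X].$$

## 4 Uniform consistency of the S-regression estimator

We need the population minimum to be uniformly separated:

**U.3** For each $\delta>0$ there is $\gamma(\delta)>0$ such that, whenever $H\in\mathcal H$ and $\|\theta-\tilde\theta(H)\|>\delta$,
$$g_0(H,\theta,\sigma(H))\ge g_0(H,\tilde\theta(H),\sigma(H))+\gamma(\delta).$$

**Theorem 2** *Under U.3 and the assumptions of Theorem 1, $\tilde\theta_n$ is uniformly consistent for $\tilde\theta(H)$ over $\mathcal H$.*

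Conditions U.1 and U.2 of OS are not needed.

## 5 Uniform asymptotic normality of the S-estimators

Let $a^H(\theta,s)=s^{-2}E_H[\rho_0''((Y-\theta^\top X)/s)XX^\top]$. The remaining assumptions of OS are the following.

**A.3** $\rho_0$ is twice differentiable. Each of $\rho_0'(u)$, $u\rho_0'(u)$, $\rho_0''(u)$ and $u\rho_0''(u)$ is a uniform limit of finite linear combinations of indicators $\mathbb I\{u>c\}$.

**X.2** $\sup_{H\in\mathcal H}E_H\|X\|^2<\infty$.

**N.1** $a^H$ is continuous at $(\tilde\theta(H),\sigma(H))$, uniformly in $H\in\mathcal H$.

**N.2** The smallest eigenvalue of $a^H(\tilde\theta(H),\sigma(H))$ is bounded below on $\mathcal H$ by a positive constant.

OS impose N.1 on three further functions, which we do not use. We also consider

**X.3** $\lim_{M\to\infty}\sup_{H\in\mathcal H}E_H[\|X\|^2\,\mathbb I\{\|X\|>M\}]=0$.

Put $\tilde u_i=(Y_i-\tilde\theta(H)^\top X_i)/\sigma(H)$ and

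$$A_H=E_H[\rho_0''(\tilde u_1)X_1X_1^\top],\qquad d_H=E_H[\rho_0''(\tilde u_1)\tilde u_1X_1],\qquad b_H=E_H[\rho_0'(\tilde u_1)\tilde u_1].$$

**Theorem 3** *Assume A.1–3, B.1–2, X.1, U.3 and N.2, together with one of the following:*

*(a) $\mathcal H=\mathcal H_{\varepsilon_0}(\mathcal G)$ for some $\mathcal G$, and X.2 and N.1 hold;*

*(b) $\mathcal H\subset\mathcal H_{\varepsilon_0}$ is arbitrary, and X.3 holds.*

*Then*

$$\sqrt n\,(\hat\sigma_n-\sigma(H))=\frac{\sigma(H)}{b_H\sqrt n}\sum_{i=1}^n[\rho_0(\tilde u_i)-b]+Uo_P(1), \tag{5.1}$$

$$\sqrt n\,(\tilde\theta_n-\tilde\theta(H))=\frac{\sigma(H)}{\sqrt n}A_H^{-1}\sum_{i=1}^n\rho_0'(\tilde u_i)X_i-A_H^{-1}d_H\sqrt n\,(\hat\sigma_n-\sigma(H))+Uo_P(1). \tag{5.2}$$

**Remark 2** Case (a) with unrestricted $\mathcal G$ contains Theorem 3 of OS. We have corrected misplaced factors of $\sigma(H)$ in its two displays. Condition X.2 cannot hold on the full neighbourhood when $\varepsilon_0>0$, so the substantive case is that of restricted leverage, which (a) also covers.

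Let $\Sigma_H$ be the covariance matrix under $H$ of

$$I_H=\sigma(H)A_H^{-1}\big\{\rho_0'(\tilde u_1)X_1-d_H[\rho_0(\tilde u_1)-b]/b_H\big\}.$$

**Corollary 1** *Under the assumptions of Theorem 3, let $S_n=\sqrt n(\tilde\theta_n-\tilde\theta(H))$.*

*(i) The Prokhorov distance between the law of $S_n$ and $N(0,\Sigma_H)$ tends to zero uniformly on $\mathcal H$.*

*(ii) If $\inf_{H\in\mathcal H}\lambda_{\min}(\Sigma_H)>0$, then the law of $\Sigma_H^{-1/2}S_n$ tends to $N(0,I)$ uniformly on $\mathcal H$, both in the Prokhorov distance and in the supremum distance between distribution functions.*

*(iii) The condition in (ii) holds if $F_0$ has unbounded support.*

**Remark 3** The additional Lindeberg condition (5.4) of OS is not needed. On the other hand, their Remark 5 asserts the eigenvalue bound in (ii) with no condition on the support of $F_0$, and we have not been able to confirm it in that generality. Part (iii) covers errors with a positive density, the example in their Remark 1. Theorem 3 does not depend on this point.

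### 5.1 On the regularity conditions

Condition X.3 holds, for example, if $E_{G_0}\|X\|^2<\infty$ and the contaminating covariates have uniformly bounded moments of some order greater than two. The next result reduces case (a) of Theorem 3 to case (b).

**Proposition 1** *Let $\mathcal H=\mathcal H_{\varepsilon_0}(\mathcal G)$ and assume A.1–3, B.1–2, X.1 and U.3. Then X.2 and N.1 imply X.3.*

For families that are not of this form we assume X.3 directly, and do not claim that X.2 and N.1 suffice.

## 6 MM-estimators

Let $\hat u_i=(Y_i-\hat\theta(H)^\top X_i)/\sigma(H)$. Define $\hat A_H$ and $\hat d_H$ like $A_H$ and $d_H$, with $(\rho_1,\hat u_1)$ in place of $(\rho_0,\tilde u_1)$. A condition holds *for $\rho_1$* if it holds with $(\rho_1,\hat\theta(H))$ in place of $(\rho_0,\tilde\theta(H))$.

**Theorem 4** *Suppose that A.1 and U.3 hold for $\rho_1$.*

*(i) Under the assumptions of Theorem 1, $\hat\theta_n$ is uniformly consistent for $\hat\theta(H)$ over $\mathcal H$.*

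*(ii) If the assumptions of Theorem 3 hold, and A.3 and N.2 hold for $\rho_1$, then*

$$\sqrt n\,(\hat\theta_n-\hat\theta(H))=\frac{\sigma(H)}{\sqrt n}\hat A_H^{-1}\sum_{i=1}^n\rho_1'(\hat u_i)X_i-\hat A_H^{-1}\hat d_H\sqrt n\,(\hat\sigma_n-\sigma(H))+Uo_P(1).$$

*(iii) Under the assumptions of (ii), parts (i) and (ii) of Corollary 1 hold for $\hat\theta_n$, with*
$$I_H=\sigma(H)\hat A_H^{-1}\{\rho_1'(\hat u_1)X_1-\hat d_H[\rho_0(\tilde u_1)-b]/b_H\}.$$
*Part (iii) of the corollary holds as well if $\rho_1\le\rho_0$ and B.1 holds for $\rho_1$.*

## 7 Conclusion

Uniformity over the neighbourhood has three sources. The central model supplies common lower bounds. The empirical loss converges at a rate that does not depend on the distribution. Uniform integrability makes the classical Taylor argument uniform. Conditions U.3 and N.2 must still be checked for a given loss and neighbourhood, and we have not revisited the numerical work of OS on that question.

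## 8 Proofs

We treat S- and MM-estimators together. Write $T_0=\tilde\theta(H)$, $T_1=\hat\theta(H)$ and $\sigma=\sigma(H)$, and let $T_{0n},T_{1n}$ be the two regression estimators. For results on S-estimators alone, take $\rho_1=\rho_0$. Every $H\in\mathcal H_{\varepsilon_0}$ can be written as $(1-\varepsilon_0)H_0+\varepsilon_0H'$ for some distribution $H'$. Define

$$D(Q,H)=\max_{j=0,1}\ \sup_{\theta,\,s}|g_j(Q,\theta,s)-g_j(H,\theta,s)|.$$

By continuity, the supremum can be taken over a countable set.

**Lemma 1** *If A.1 holds for both losses, then for every distribution $H$ and every $\delta>0$,*
$$P_H[D(H_n,H)\ge\delta]\le2(8n+1)^{p+1}e^{-n\delta^2/2}.$$

**Proof** Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and let $e_1,\dots,e_n$ be independent symmetric signs. Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$ give

$$E\,e^{\delta nD(H_n,H)}\le E\exp\Big\{\delta\sup_f\Big|\sum_ie_i[f(Z_i)-f(Z_i')]\Big|\Big\},$$

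where $f$ ranges over the functions $\rho_j((y-\theta^\top x)/s)$. Since $\rho_j(u)=\int_0^\infty\mathbb I\{|u|>c\}\,d\rho_j(c)$, each $f$ is an average of indicators of sets $\{|y-\theta^\top x|>c\}$. We may therefore let $f$ range over these indicators instead.

Their values at the $2n$ data points are determined by the signs of $4n$ affine functions of $(\theta,c)\in\mathbb R^{p+1}$. Now $N$ affine functions on $\mathbb R^k$ have at most $(2N+1)^k$ sign patterns. To see this by induction, note that the last function splits a convex cell of the others into at most three parts. It does so only if it is nonconstant and the cell meets its zero set, a copy of $\mathbb R^{k-1}$. The count is thus at most $(2N-1)^k+2(2N-1)^{k-1}\le(2N+1)^k$.

Given the data, the supremum is therefore a maximum over at most $(8n+1)^{p+1}$ sums $\sum e_ic_i$ with $|c_i|\le1$. Each satisfies $E\exp(\delta|\sum e_ic_i|)\le2(\cosh\delta)^n\le2e^{n\delta^2/2}$. Markov's inequality completes the proof. ∎

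**Lemma 2** *Under the assumptions of Theorem 1, there are $\eta>0$ and a compact set $\mathcal K\subset\mathbb R^p\times(0,\infty)$ with the following property. If $H\in\mathcal H_{\varepsilon_0}$ and $D(Q,H)\le\eta$, then $(\tilde\theta(Q),\sigma(Q))$ exists and all S-fits of $Q$ lie in $\mathcal K$.*

**Proof** Write $(Y-\theta^\top X)/s=a^\top Z$ with $a=(1,-\theta^\top)^\top/s$. If $\|a_k\|\to\infty$ and $a_k/\|a_k\|\to e$, Fatou's lemma gives

$$\liminf_k\,(1-\varepsilon_0)E_{H_0}\rho_0(a_k^\top Z)\ge(1-\varepsilon_0)P_{H_0}[e^\top Z\ne0]>b.$$

The last inequality is B.2 if the first coordinate of $e$ is nonzero, and follows from X.1 and A.2 otherwise. Since the unit sphere is compact, there are $R,\eta>0$ such that, for all $H\in\mathcal H_{\varepsilon_0}$,

$$g_0(H,\theta,s)\ge(1-\varepsilon_0)g_0(H_0,\theta,s)>b+\eta\quad\text{whenever }\|a\|>R. \tag{8.1}$$

Also, $g_0(H,0,s)\le g_0(H_0,0,s)+\varepsilon_0\to\varepsilon_0<b$ as $s\to\infty$. After decreasing $\eta$, we can choose $s_2$ with $g_0(H,0,s_2)<b-\eta$ for all $H$. Let

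$$\mathcal K=\{(\theta,s):(1+\|\theta\|^2)^{1/2}\le Rs,\ s\le s_2\}.$$

If $D(Q,H)\le\eta$, then $g_0(Q,0,s_2)<b$, and $g_0(Q,\theta,s)>b$ whenever $\|a\|>R$. By (2.2), every S-fit lies in $\mathcal K$.

The set $\{(\theta,s):s\le s_2,\ g_0(Q,\theta,s)\le b\}$ is a nonempty closed subset of $\mathcal K$, so it has a point with smallest $s$. This point satisfies (2.2), because an inequality $g_0(Q,\vartheta,s)<b$ would persist for a smaller $s$. Hence it minimizes the M-scale. ∎

In particular, taking $Q=H$ gives $(T_0,\sigma)\in\mathcal K$ and $1/R\le\sigma\le s_2$.

**Lemma 3** *Under the assumptions of Theorem 1, for each $\delta>0$ there is $\eta>0$ such that the following hold whenever $H\in\mathcal H$, $D(Q,H)\le\eta$ and $(\theta,s)$ is an S-fit of $Q$.*

*(i) $|s-\sigma|<\delta$.*

*(ii) If A.1 and U.3 hold for $\rho_j$, then $g_j(Q,\cdot,s)$ attains its minimum, and all its minimizers are within $\delta$ of $T_j$.*

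**Proof** (i) By B.1 and compactness,

$$c=(1-\varepsilon_0)\min_{(\vartheta,r)\in\mathcal K}\,[g_0(H_0,\vartheta,r)-g_0(H_0,\vartheta,r+\delta)]>0.$$

The contaminating part of $g_0$ is nonincreasing in the scale, so $g_0(H,\vartheta,r+\delta)\le g_0(H,\vartheta,r)-c$ on $\mathcal K$. Take $\eta<c$ small enough for Lemma 2. If $s\ge\sigma+\delta$, then (2.2) gives

$$b\le g_0(Q,T_0,s)\le g_0(H,T_0,\sigma+\delta)+\eta\le b-c+\eta.$$

If $\sigma\ge s+\delta$, it gives

$$b\le g_0(H,\theta,\sigma)\le g_0(H,\theta,s)-c\le b+\eta-c.$$

Both are impossible.

(ii) We have

$$\sup_\vartheta|g_j(Q,\vartheta,s)-g_j(H,\vartheta,\sigma)|\le\eta+\sup_u|\rho_j(u\sigma/s)-\rho_j(u)|.$$

The function $v\mapsto\rho_j(e^v)$ is continuous with finite limits at $\pm\infty$, hence uniformly continuous. So the last term tends to zero as $\sigma/s\to1$. By (i) and $\sigma\ge1/R$, the right side is less than $\gamma(\delta)/2$ once $\eta$ is small enough. Then U.3 gives $g_j(Q,\vartheta,s)>g_j(Q,T_j,s)$ whenever $\|\vartheta-T_j\|>\delta$. The claim follows by continuity in $\vartheta$. ∎

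**Proof of Theorems 1, 2 and 4(i)** Apply Lemmas 2 and 3 with $Q=H_n$, taking $\mathcal H=\mathcal H_{\varepsilon_0}$ for Theorem 1. An estimation error greater than $\delta$ forces $D(H_n,H)>\eta$. The bound in Lemma 1 is summable in $n$ and does not depend on $H$. ∎

**Lemma 4** *If $\rho$ satisfies A.1 and A.3, then $\rho''$ is continuous, and the four functions in A.3 tend to zero at $\pm\infty$.*

**Proof** A uniform limit of the step functions in A.3 has one-sided limits everywhere and tends to zero at $-\infty$. By the mean value theorem applied to $\rho'$, both one-sided limits of $\rho''$ at $u$ equal $\rho''(u)$. Each of the four functions is even or odd, which gives the limit at $+\infty$. ∎

**Lemma 5** *Assume X.3. Let $f$ be continuously differentiable, with $f'(u)\to0$ and $uf'(u)\to0$ as $|u|\to\infty$. Let $u_i=(Y_i-T_j^\top X_i)/\sigma$ and $V_i=(X_i^\top,u_i)^\top$, and take either $W_i=1$ or $W_i=X_i$. Then $B_H=E_H[f'(u_1)W_1V_1^\top]$ is bounded on $\mathcal H$, and for any $\xi_n=Uo_P(1)$,*

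$$\frac1n\sum_iW_if(u_i-\xi_n^\top V_i)=\frac1n\sum_iW_if(u_i)-[B_H+Uo_P(1)]\,\xi_n.$$

**Proof** Let $J_i(\xi)=f'(u_i-\xi^\top V_i)W_iV_i^\top$, and let $\bar J_n(\xi)$ be its average over $i$. The identity holds exactly with $\int_0^1\bar J_n(\lambda\xi_n)\,d\lambda$ in the square brackets. We show that this integral is $B_H+Uo_P(1)$.

For $\|\xi\|\le1/2$, the residual $r=u_i-\xi^\top V_i$ satisfies $|u_i|\le2|r|+\|X_i\|$. Hence

$$\|J_i(\xi)\|\le2|f'(r)|\,(|r|+\|X_i\|)(1+\|X_i\|)\le C(1+\|X_i\|^2),$$

where $C$ depends only on $f$. This shows that $B_H$ is bounded.

Regard $J_i(\xi)$ as a fixed continuous function of $(u_i,X_i,\xi)$. On the set $\{\|X_i\|\le M,\ \|\xi\|\le1/2\}$, the same inequalities show that it tends to zero uniformly as $|u_i|\to\infty$. It is therefore uniformly continuous there, with a modulus $\omega_M$ that does not depend on $H$.

Split the observations according to whether $\|X_i\|\le M$. In the bounded part, replace $\xi$ by $0$ and bound the deviation of the average by its standard deviation. For $\delta\le1/2$ this gives

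$$E_H\sup_{\|\xi\|\le\delta}\|\bar J_n(\xi)-B_H\|\le\omega_M(\delta)+\frac{C(1+M^2)}{\sqrt n}+2C\,E_H\big[(1+\|X\|^2)\,\mathbb I\{\|X\|>M\}\big].$$

By X.3, the right side becomes uniformly small if we choose first $M$, then $\delta$, and then $n$. Markov's inequality and $\xi_n=Uo_P(1)$ finish the proof. ∎

**Proof of Theorems 3 and 4(ii)** By Proposition 1, whose proof below uses only Lemmas 2–4, we may assume X.3. Let $u_{0i}=\tilde u_i$ and $u_{1i}=\hat u_i$, and write $(A_0,d_0)=(A_H,d_H)$ and $(A_1,d_1)=(\hat A_H,\hat d_H)$. Put

$$t_{jn}=\frac{T_{jn}-T_j}{\hat\sigma_n},\qquad\tau_n=\frac{\hat\sigma_n-\sigma}{\hat\sigma_n}.$$

Both are $Uo_P(1)$ by uniform consistency. The fitted residuals are exactly

$$r_{ji}=\frac{Y_i-T_{jn}^\top X_i}{\hat\sigma_n}=u_{ji}-t_{jn}^\top X_i-\tau_nu_{ji}.$$

With probability tending to one uniformly, the estimators exist and satisfy $\sum_i\rho_j'(r_{ji})X_i=0$ and $n^{-1}\sum_i\rho_0(r_{0i})=b$. Likewise $E_H[\rho_j'(u_{j1})X_1]=0$ and $E_H\rho_0(u_{01})=b$. Differentiation under the expectation is allowed because $\rho_j'$ is bounded and $X$ is integrable.

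By Lemma 4 we can apply Lemma 5 with $(f,W_i)=(\rho_j',X_i)$ and with $(f,W_i)=(\rho_0,1)$. We obtain

$$\begin{aligned}
[A_j+Uo_P(1)]\,t_{jn}+[d_j+Uo_P(1)]\,\tau_n&=\frac1n\sum_i\rho_j'(u_{ji})X_i,\qquad j=0,1,\\
Uo_P(1)^\top t_{0n}+[b_H+Uo_P(1)]\,\tau_n&=\frac1n\sum_i[\rho_0(u_{0i})-b].
\end{aligned} \tag{8.2}$$

Without the $Uo_P(1)$ terms, the matrix of this system is bounded and block triangular, with diagonal blocks $A_0$, $A_1$ and $b_H$. The inverses $A_j^{-1}$ are bounded by N.2 and $\sigma\ge1/R$. Since $u\rho_0'(u)$ is bounded and nonnegative,

$$b_H\ge(1-\varepsilon_0)E_{H_0}[\rho_0'(u_{01})u_{01}]=-(1-\varepsilon_0)\,\sigma\,h(\sigma,T_0).$$

By B.1, the last expression is bounded away from zero on $\mathcal K$. So the matrix has a uniformly bounded inverse.

The right sides of (8.2) are averages of centred i.i.d. variables with uniformly bounded variances. After multiplication by $\sqrt n$, they are bounded in probability uniformly on $\mathcal H$. Inverting (8.2) therefore gives

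$$\sqrt n\,\tau_n=\frac1{b_H\sqrt n}\sum_i[\rho_0(u_{0i})-b]+Uo_P(1),$$

$$\sqrt n\,t_{jn}=A_j^{-1}\Big\{\frac1{\sqrt n}\sum_i\rho_j'(u_{ji})X_i-d_j\sqrt n\,\tau_n\Big\}+Uo_P(1).$$

Multiplying by $\hat\sigma_n=\sigma+Uo_P(1)$ yields the stated expansions. ∎

**Proof of Proposition 1** Let $q_H$ be the trace of $a^H$, and fix $\eta>0$. By N.1 there is $\delta>0$ such that, for all $H\in\mathcal H$, $q_H$ stays within $\eta$ of its value at the S-fit of $H$ when each argument moves by at most $2\delta$. By Lemma 4 and A.1, $\rho_0''$ is not constant. Choose $c_1,c_2$ with $\Delta=\rho_0''(c_1)-\rho_0''(c_2)>0$.

Take $H=(1-\varepsilon)H_0+\varepsilon H^*\in\mathcal H$. For $k=1,2$, form $H^{(k)}$ by changing the response to $T_0^\top X+c_k\sigma$ for each contaminating observation with $\|X\|>M$. The covariates are unchanged, so $H^{(k)}\in\mathcal H$. Moreover $D(H^{(k)},H)\le E_H\|X\|^2/M^2$.

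By X.2 and Lemma 3, both components of the S-fit of $H^{(k)}$ are within $\delta$ of $(T_0,\sigma)$ once $M$ exceeds a bound that does not depend on $H$. Thus

$$|q_{H^{(k)}}(T_0+t,\sigma)-q_{H^{(k)}}(T_0,\sigma)|\le2\eta\qquad\text{for }\|t\|\le\delta.$$

Subtract the increment for $k=1$ from that for $k=2$. The unchanged observations cancel. With $\varphi(v)=\rho_0''(c_1-v)-\rho_0''(c_2-v)$, we are left with

$$\varepsilon E_{H^*}\big[\{\Delta-\varphi(t^\top X/\sigma)\}\,\|X\|^2\,\mathbb I\{\|X\|>M\}\big]\le4\eta s_2^2.$$

Now average over $t$ uniformly distributed in the ball $\|t\|\le\delta$. By rotation invariance, the average of $\varphi(t^\top x/\sigma)$ depends only on $\|x\|/\sigma$. By Lemma 4 and bounded convergence, it tends to zero as this ratio grows. Since $\sigma\le s_2$, it is at most $\Delta/2$ for all $\|x\|>M$ when $M$ is large. Hence

$$\varepsilon E_{H^*}[\|X\|^2\,\mathbb I\{\|X\|>M\}]\le8\eta s_2^2/\Delta$$

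for all $H\in\mathcal H$. As $\eta$ is arbitrary and $E_{H_0}\|X\|^2<\infty$, X.3 follows. ∎

**Proof of Corollary 1 and Theorem 4(iii)** The expansions express $\sqrt n(T_{jn}-T_j)$ as $n^{-1/2}$ times a sum of $n$ i.i.d. copies of $I_H$, plus $Uo_P(1)$. The vector $I_H$ is centred and $\|I_H\|\le C(1+\|X_1\|)$ for a constant $C$. So $\|I_H\|^2$ is uniformly integrable by X.3.

We use the Lindeberg–Feller theorem in the following form (see van der Vaart, 1998, Proposition 2.27). Consider an array of centred vectors, i.i.d. within each row, whose squared norms are uniformly integrable and whose covariance matrices tend to $\Sigma$. Then the row sums divided by $\sqrt n$ converge in law to $N(0,\Sigma)$.

If (i) failed, it would fail along a sequence of sample sizes and distributions for which $\Sigma_H$ converges to some $\Sigma$. Along this sequence both laws in (i) tend to $N(0,\Sigma)$, a contradiction. The same argument proves (ii), because $\Sigma$ is then nonsingular, and weak convergence to $N(0,I)$ implies uniform convergence of the distribution functions.

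For (iii), recall that $A_j$ is bounded and $\sigma\ge1/R$. It is enough to bound $E_H\zeta^2$ away from zero over $H\in\mathcal H$ and unit vectors $\mu$, where

$$\zeta=\rho_j'(u_{j1})\,\mu^\top X_1-\kappa\,[\rho_0(u_{01})-b],\qquad\kappa=\mu^\top d_j/b_H.$$

We have $E_H\zeta^2\ge(1-\varepsilon_0)E_{H_0}\zeta^2$, and the right side is continuous in $(\mu,\kappa,T_0,T_j,\sigma)$. These parameters stay in a compact set on which $\sigma\ge1/R$. For $T_1$, this is because $\rho_1\le\rho_0$ gives $g_1(H,T_1,\sigma)\le b$, and the proof of (8.1) applies equally to $\rho_1$.

It remains to exclude that $\zeta=0$ almost surely under $H_0$ at some point of this compact set. Suppose it does. By independence, there is a covariate value for which $\zeta=0$ for $F_0$-almost every error, and hence along errors with $|U|\to\infty$. In the limit, Lemma 4 gives $\kappa(1-b)=0$, so $\kappa=0$. Then X.1 gives $\rho_j'(u_{j1})=0$ almost surely under $H_0$, which contradicts B.1 for $\rho_j$. ∎
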